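# The least favourable non-confounding covariate in case-control association studies

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjusting for a risk factor that is independent of the exposure can weaken a case-control association test. Existing theory measures this loss for a specified covariate and a vanishing exposure effect. We ask which covariate does the most damage when the effect is fixed and of any size, using Bahadur efficiency as the criterion. For a binary exposure with a given exposure-disease table and oversampled cases, an explicit inequality decides whether any covariate can cause a loss. If one can, the worst is the indicator of an immune subpopulation whose size solves a scalar equation. We deduce exactly which designs make adjustment harmless for all exposures, covariates and disease models. With equal numbers of cases and controls, the prevalence must lie between $1-1/(2\log 2)\approx0.279$ and $1/(2\log 2)\approx0.721$. We also give a sharp bound on the loss.

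KEY WORDS: Bahadur efficiency; Case-control design; Convex envelope; Mutual information; Non-confounding covariate.

## 1 Introduction

Under prospective sampling, adding an independent risk factor to a logistic regression never lowers the Pitman efficiency of the test for exposure (Robinson & Jewell, 1991; see also Neuhaus, 1998). Case-control sampling removes this guarantee. Kuo and Feingold (2010) observed losses in simulations. Pirinen et al. (2012) found substantial losses at prevalences below a few percent, and typical gains above 20%. Zaitlen et al. (2012) and Zhang et al. (2018) developed methods that use external prevalence information to avoid the loss.

The work closest to ours is that of Zhang, Chen, Ying and Zhang (2026), who treat a binary exposure and a binary covariate. They show that, at every effect size, omitting the covariate attenuates the log odds ratio and reduces its variance, and they find the prevalence at which the attenuation is worst. They weigh the two effects through Pitman efficiency, and hence only for a specified covariate and an exposure effect tending to zero. This suggests a question that does not seem to have been asked. Fix the design and the population exposure-disease table. Among all covariates independent of the exposure, which is the worst one to adjust for, and when can none do any harm?

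At a fixed alternative, the question concerns the difference between a conditional and a marginal mutual information, the interaction information of McGill (1954). The strongest applicable result that we know is the $\Phi$-entropy inequality originating with Latała and Oleszkiewicz (2000); see Beigi and Gohari (2018, Lemma 7). As explained in Section 3.1, it makes adjustment harmless in balanced studies with prevalence in $[1/3,2/3]$. It rests on a convexity property that fails for all other balanced studies. We compute the convex envelope when convexity fails. The use of envelopes to optimize over a conditioning variable goes back at least to Witsenhausen and Wyner (1975).

We obtain three results. First, for every binary exposure we find the least favourable covariate and its exact efficiency. Second, we give a necessary and sufficient condition on the prevalence and the case fraction under which adjustment never loses, whatever the exposure, effect size or disease model. Third, we bound the loss sharply, both for a first covariate and for one added to an analysis that is already adjusted.

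## 2 Models and Approaches

Let $D\in\{0,1\}$ be disease status, $E$ an exposure and $X$ a covariate. Both $E$ and $X$ take finitely many values, each with positive probability. The covariate is non-confounding, meaning that $X$ and $E$ are independent in the population. Write

$$
a_i=\mathrm{pr}(X=i),\qquad \pi_j=\mathrm{pr}(E=j),\qquad p_{ij}=\mathrm{pr}(D=1\mid X=i,E=j)\in[0,1].
$$

The marginal risks are $r_j=\sum_i a_ip_{ij}$ and the prevalence is $f=\sum_j\pi_jr_j$. We call $(\pi,r)$ the *marginal table*. The null hypothesis is that $p_{ij}$ does not depend on $j$. At the alternatives considered, the $r_j$ lie in $(0,1)$ and are not all equal.

No form is imposed on $p_{ij}$ unless stated. For $E\in\{0,1\}$, an important special case is

$$
\operatorname{logit}p_{ij}=\alpha_i+\gamma j,\qquad \alpha_i\in[-\infty,\infty].\tag{2.1}
$$

When $X\in\{0,1\}$ and $\alpha_i=\alpha+\beta i$ is finite, we call (2.1) the *binary logistic model*. This is the model of Zhang et al. (2026).

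A total of $n$ cases and controls are sampled from their respective populations, and the fraction of cases tends to $\varphi\in(0,1)$. Put

$$
s_1=\frac{\varphi}{f},\qquad s_0=\frac{1-\varphi}{1-f},\qquad \kappa=\frac{s_1}{s_0},\qquad q(p)=\frac{\kappa p}{1-p+\kappa p}.\tag{2.2}
$$

The empirical distribution $\hat Q$ converges almost surely to $Q(d,i,j)=s_d\,\mathrm{pr}(D=d,X=i,E=j)$. A group with population risk $p$ has case fraction $q(p)$ under $Q$; in particular, $q(f)=\varphi$. Exchanging cases and controls replaces $\kappa$ by $1/\kappa$, so it is enough to treat $\kappa\ge1$, that is, $\varphi\ge f$.

We compare likelihood ratio versions of the three methods in Zhang et al. (2026).

The first, MAR, ignores $X$ and tests independence in the table of $D$ against $E$. Its p-value $P_M$ is obtained by permuting exposures among all subjects.

The second, ADJ, tests for $E$ in the regression of $D$ on $(X,E)$. It fits (2.1) if that model is assumed to hold, and the saturated model otherwise. Its p-value $P_A$ is obtained by permuting exposures within levels of $X$.

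The third, ADJCON, is considered in the binary logistic model. It uses the retrospective likelihood constrained by independence of $X$ and $E$ and by the true value of $f$ (Zhang et al., 2018). Its p-value $P_{AC}$ is obtained by permuting exposures among all subjects.

Under the null hypothesis $E$ is independent of $(D,X)$, so all three p-values are valid for every $n$.

## 3 Main Results

Section 3.1 expresses the efficiencies through mutual information. Section 3.2 identifies the least favourable covariate. Section 3.3 characterizes the designs in which adjustment is harmless, and Section 3.4 bounds the loss in general.

### 3.1 Efficiency at a fixed alternative

Let $I(\cdot\,;\cdot)$ denote mutual information under $Q$, with natural logarithms, and set

$$
I_M=I(D;E),\qquad I_A=I(D;E\mid X),\qquad I_{AC}=I\{(D,X);E\}.
$$

The first lemma is a routine application of the counting method of Hoeffding (1965).

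**Lemma 1.** *Almost surely, $-n^{-1}\log P_M\to I_M$, $-n^{-1}\log P_A\to I_A$ and $-n^{-1}\log P_{AC}\to I_{AC}$. Under (2.1), the limits $I_M$ and $I_A$ also hold for Fisher's exact test and the exact Mantel–Haenszel test, respectively, each taken one-sided in the direction of the effect.*

The Bahadur efficiency of ADJ relative to MAR is therefore

$$
e_B=I_A/I_M .
$$

It is the limiting ratio of the sample size needed by MAR to that needed by ADJ, when the power is fixed and the significance level tends to zero (Bahadur, 1967).

The chain rule gives $I_{AC}=I_M+I(X;E\mid D)=I_A+I(X;E)$. Thus ADJCON is at least as efficient as both other methods at every effect size. The comparison that remains is between ADJ and MAR.

Define

$$
\Phi(p)=s_1p\log q(p)+s_0(1-p)\log\{1-q(p)\},
$$

which is continuous on $[0,1]$ with $\Phi(0)=\Phi(1)=0$. For a vector $y=(y_j)$ of risks, let

$$
\bar y=\sum_j\pi_jy_j,\qquad J(y)=\sum_j\pi_j\Phi(y_j)-\Phi(\bar y).
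$$

We also need

$$
L(p)=-\log\{1-q(p)\},\qquad R(p)=(1-p)\{1+(\kappa-1)p\}.
$$

**Lemma 2.** *With $p_i=(p_{ij})_j$,*

$$
I_M=J(r),\qquad I_A=\sum_ia_iJ(p_i).\tag{3.1}
$$

*Moreover, $\Phi'$ is an increasing bijection from $(0,1)$ to $\mathbb R$, and*

$$
\Phi''(p)=\frac{s_1}{pR(p)},\qquad p\Phi'(p)-\Phi(p)=s_0L(p),\qquad L'(p)=\frac{\kappa}{R(p)}.\tag{3.2}
$$

Since $\sum_ia_ip_i=r$, the smallest possible $I_A$ is the lower convex envelope of $J$ at $r$. It is known that $J$ is convex for all $\pi$ exactly when $1/\Phi''$ is concave (Beigi & Gohari, 2018, Section 2.2). By (3.2), this means $1/2\le\kappa\le2$, and Jensen's inequality then gives $e_B\ge1$. The new content below concerns $\kappa>2$.

### 3.2 The least favourable covariate

For $\max_jr_j<\theta\le1$, define the *immunity indicator* $X_\theta$ by

$$
\mathrm{pr}(X_\theta=1)=\theta,\qquad p_{1j}=r_j/\theta,\qquad p_{0j}=0 .
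$$

A fraction $\theta$ of the population is susceptible and the rest never develop the disease. This covariate is compatible with the marginal table, and it has $I_A=\theta J(r/\theta)$. For a binary exposure it satisfies (2.1) with $\alpha_0=-\infty$. Put

$$
G(\theta)=\sum_j\pi_jL(r_j/\theta)-L(f/\theta).
$$

**Theorem 1.** *Let $E$ be binary, fix the marginal table, and let $\varphi\ge f$.*

1. *Every non-confounding covariate has $e_B\ge1$ if and only if $G(1)\ge0$, that is,*
$$
\{1-q(r_0)\}^{\pi_0}\{1-q(r_1)\}^{\pi_1}\le1-\varphi.\tag{3.3}
$$

2. *If (3.3) fails, $G$ has a unique zero $\theta^*$ in $(\max_jr_j,1)$, and*
$$
\min_X e_B=\frac{\theta^*J(r/\theta^*)}{J(r)}<1.\tag{3.4}
$$
*The minimum is over all non-confounding covariates and all risks $p_{ij}$ compatible with the marginal table. It is attained if and only if every $p_i$ equals $(0,0)$ or $r/\theta^*$. Thus $X_{\theta^*}$ is the only minimizer, up to merging levels with identical risks.*

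3. *In either case, the infimum of $e_B$ is unchanged if attention is restricted to the binary logistic model.*

Condition (3.3) involves no covariate. It compares the overall fraction of controls with the geometric mean of the fractions of controls in the two exposure groups, weighted by population frequency.

Adjusting for $X_{\theta^*}$ amounts to discarding the immune controls. By Theorem 1, nothing worse can be produced by more levels, another link function or an interaction with the exposure.

**Corollary 1.** *Suppose also that $\pi_0=\pi_1=1/2$. Whatever the effect size, (3.3) holds if and only if $\varphi\le2f$. Otherwise $\theta^*=2f(\kappa-1)/(\kappa-2)$.*

For example, take $\varphi=1/2$, $\pi_1=1/2$ and $r=(0.05,0.15)$. Then $\kappa=9$, $\theta^*=8/35$ and $I_M\approx0.0413$. The smallest possible $I_A$ is approximately $0.0266$, so the worst efficiency is about $0.64$.

For other exposure frequencies, the size and direction of the effect matter. As $\pi_1\to0$ with $f$ and $r_1$ fixed,

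$$
G(1)=\pi_1\{L(r_1)-L(f)-L'(f)(r_1-f)\}+O(\pi_1^2).\tag{3.5}
$$

In a balanced study with $f=0.24$ and $r_1=0.48$, the term in braces is about $0.016$. No covariate can harm the test for such a rare exposure. At the higher prevalence $f=0.26$, the term tends to about $-0.017$ as $r_1\to0$. The test for a rare, strongly protective exposure can then be harmed.

### 3.3 Designs in which adjustment is harmless

We now allow the exposure to have any number of levels.

**Theorem 2.** *For $f,\varphi\in(0,1)$, the following are equivalent.*

1. *$e_B\ge1$ for every exposure, non-confounding covariate and disease model with prevalence $f$.*

2. *$e_B\ge1$ for every binary logistic model with prevalence $f$.*

3. *The prevalence satisfies*
$$
1-\frac{\varphi}{\log\{1/(1-\varphi)\}}\ \le\ f\ \le\ \frac{1-\varphi}{\log(1/\varphi)}.\tag{3.6}
$$

The case $\varphi=f$ is the fixed-alternative counterpart of the result of Robinson and Jewell (1991). Theorem 2 gives the exact amount of outcome-dependent sampling that this guarantee tolerates. Table 1 compares it with the range obtainable from convexity.

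**Table 1.** Prevalences at which adjustment cannot lose Bahadur efficiency, to three decimals.

| Controls per case | Sufficient range, $1/2\le\kappa\le2$ | Exact range (3.6) |
|---|---|---|
| 1 | 0.333 to 0.667 | 0.279 to 0.721 |
| 2 | 0.200 to 0.500 | 0.178 to 0.607 |
| 3 | 0.143 to 0.400 | 0.131 to 0.541 |
| 4 | 0.111 to 0.333 | 0.104 to 0.497 |

### 3.4 The largest possible loss

Define the continuous nonincreasing function

$$
c(k)=\begin{cases}1,&1\le k\le2,\\ 4(k-1)/k^2,&k>2.\end{cases}
$$

**Theorem 3.** *Let $\kappa\ge1$, $r_{\min}=\min_jr_j$ and $k=q(r_{\min})/r_{\min}$. For every exposure, non-confounding covariate and disease model,*

$$
e_B\ge c(k)\ge c(\kappa).\tag{3.7}
$$

*The first bound is best possible for each $\kappa$ and $r_{\min}$, and the second for each $\kappa$, even in the binary logistic model.*

Here $k$ is the factor by which sampling raises the case fraction in the exposure group with the lowest risk.

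The proof also shows that, for a binary exposure whose effect tends to zero, the worst efficiency tends to $c(\varphi/f)$. A local calculation for balanced studies would therefore suggest the range $1/4\le f\le3/4$. By Theorem 2, that range is too wide once the effect size is unrestricted.

**Corollary 2.** *Let $\kappa\ge1$, and let $W$ be a further finite-valued covariate, with $(W,X)$ independent of $E$ in the population. Then*

$$
I(D;E\mid W,X)\ge c(\kappa)\,I(D;E\mid W).
$$

*Over all disease models, the constant is best possible for every $f$ and $\varphi\ge f$.*

Consequently, the middle column of Table 1 is the exact range in which every additional covariate is harmless. In the rest of the range (3.6), any adjusted analysis is at least as efficient as the unadjusted one, but a larger adjustment set can be less efficient than a smaller one.

## Appendix

Lemmas 1 and 2 are proved in Sections A and B. Section C contains the main step, a lemma on tangent planes of $J$, followed by the proofs of Theorem 1 and Corollary 1. Section D reduces general exposures to binary ones. Theorem 2 is proved in Section E, and Theorem 3 and Corollary 2 in Section F. Section G discusses the scope of the results.

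## A Proof of Lemma 1

Each test permutes $E$ against a variable $U$ within levels of a variable $C$. For MAR, $U=D$ and $C$ is constant. For ADJ, $U=D$ and $C=X$. For ADJCON, $U=(D,X)$ and $C$ is constant.

Consider a table with the observed $(U,C)$ and $(C,E)$ margins, counts $n_{ucj}$ and empirical distribution $\tilde Q$. Write $\mathcal I(\tilde Q)$ for the conditional mutual information of $U$ and $E$ given $C$ under $\tilde Q$. The permutation probability of the table is

$$
\prod_c\frac{\prod_un_{uc+}!\,\prod_jn_{+cj}!}{n_{+c+}!\,\prod_{u,j}n_{ucj}!}=\exp\{-n\mathcal I(\tilde Q)+O(\log n)\}.
$$

The error is uniform, since $\log m!=m\log m-m+O(\log n)$ for $0\le m\le n$.

Suppose that a statistic $T$ satisfies

$$
T(\tilde Q)\le\mathcal I(\tilde Q)\ \text{ for all tables},\qquad \liminf_nT(\hat Q)\ge\mathcal I(Q)\ \text{ almost surely}.\tag{A1}
$$

Its p-value $P$ is at least the probability of the observed table. It is also a sum of polynomially many terms, each from a table with $\mathcal I(\tilde Q)\ge T(\hat Q)$. Hence

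$$
T(\hat Q)-O(n^{-1}\log n)\le-n^{-1}\log P\le\mathcal I(\hat Q)+O(n^{-1}\log n),
$$

and $-n^{-1}\log P\to\mathcal I(Q)$ almost surely.

It remains to check (A1) when $nT$ is the log likelihood ratio. Let $\tilde H$ denote entropy under $\tilde Q$.

For MAR and the saturated version of ADJ, $T=\mathcal I$.

For ADJ under (2.1), the supremum of the null log likelihood is $-n\tilde H(D\mid X)$. The full log likelihood is at most $-n\tilde H(D\mid X,E)$. This gives the first part of (A1). The second follows from the strong law, on evaluating the full likelihood at intercepts $\alpha_i+\log\kappa$ and the true $\gamma$.

For ADJCON, any two nondegenerate laws of $X$ in cases and controls are compatible with $\gamma=0$ and prevalence $f$. Indeed, their mixture with weights $f$ and $1-f$ gives the population law, and Bayes' formula gives $\alpha$ and $\beta$. The null supremum is therefore $-n\{\tilde H(X\mid D)+\tilde H(E)\}$. The full log likelihood is at most $-n\tilde H(X,E\mid D)$, and the difference is $n\mathcal I(\tilde Q)$. Evaluation at the true parameters again gives the second part of (A1).

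Finally, the argument for ADJ under (2.1) still applies if $\gamma$ is held at its true value and only the intercepts are maximized. The resulting $nT$ is $\gamma$ times the number of exposed cases, plus a function of the fixed margins. It therefore defines the one-sided exact Mantel–Haenszel test. Taking $X$ constant and $\gamma$ equal to the marginal log odds ratio gives Fisher's test. ∎

## B Proof of Lemma 2

Let $Y$ be a function of $(X,E)$ and put $u_y=\mathrm{pr}(D=1\mid Y=y)$. Then

$$
Q(D=1,Y=y)=s_1u_y\,\mathrm{pr}(Y=y),\qquad Q(D=0,Y=y)=s_0(1-u_y)\,\mathrm{pr}(Y=y).
$$

The conditional entropy under $Q$ is thus $H(D\mid Y)=-\sum_y\mathrm{pr}(Y=y)\Phi(u_y)$. Apply this to

$$
I_M=H(D)-H(D\mid E),\qquad I_A=H(D\mid X)-H(D\mid X,E).
$$

Independence gives $\mathrm{pr}(X=i,E=j)=a_i\pi_j$ and $\mathrm{pr}(D=1\mid X=i)=\bar p_i$, so (3.1) follows.

Differentiation gives

$$
\Phi'(p)=s_1\log q(p)-s_0\log\{1-q(p)\},
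$$

which increases from $-\infty$ to $\infty$. The second identity in (3.2) follows by substitution. The first and third follow from $q'=q(1-q)/\{p(1-p)\}$. ∎

## C Proof of Theorem 1 and Corollary 1

### C.1 A tangent plane lemma

Let $E$ be binary. For $z\in(0,1)^2$, the height of $J$ above its tangent plane at $z$ is

$$
\Delta_z(y)=J(y)-J(z)-\nabla J(z)\cdot(y-z),\qquad y\in[0,1]^2 .
$$

The partial derivatives of $J$ are $\partial_jJ(z)=\pi_j\{\Phi'(z_j)-\Phi'(\bar z)\}$. Since $J(0,0)=0$, (3.2) gives

$$
\Delta_z(0,0)=\nabla J(z)\cdot z-J(z)=s_0\Big\{\sum_j\pi_jL(z_j)-L(\bar z)\Big\}.\tag{C1}
$$

The next lemma says that a tangent plane lies below $J$ everywhere as soon as it does so at the origin.

**Lemma 3.** *Let $\kappa\ge1$ and $z_0\ne z_1$. If $\Delta_z(0,0)\ge0$, then $\Delta_z(y)>0$ for every $y\in[0,1]^2$ other than $z$ and $(0,0)$.*

*Proof.* Define a curve $z(t)$ by

$$
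\Phi'\{z_j(t)\}=\Phi'(z_j)+t,\qquad j=0,1 .
$$

Both coordinates are strictly increasing, and they differ for every finite $t$. Also $z(0)=z$, and the curve extends continuously by $z(-\infty)=(0,0)$ and $z(\infty)=(1,1)$.

We first show that every minimizer $y$ of $\Delta_z$ on the square lies on this extended curve. Suppose that $y$ is a boundary point other than $(0,0)$ and $(1,1)$. Then $0<\bar y<1$ and some coordinate is $0$ or $1$. Because $\Phi'(0+)=-\infty$ and $\Phi'(1-)=\infty$, moving that coordinate slightly inward decreases $\Delta_z$. So such a point is not a minimizer. At an interior minimizer, $\nabla J(y)=\nabla J(z)$. Hence $\Phi'(y_j)-\Phi'(z_j)=\Phi'(\bar y)-\Phi'(\bar z)$ for both $j$, and $y$ lies on the curve.

Next, let $h(t)=\Delta_z\{z(t)\}$ and

$$
w(p)=\frac1{\Phi''(p)}=\frac{p+(\kappa-2)p^2-(\kappa-1)p^3}{s_1}.
$$

Then $z_j'(t)=w\{z_j(t)\}>0$, and

$$
h'(t)=N(t)\,\bar z'(t),\qquad N(t)=t-\Phi'\{\bar z(t)\}+\Phi'(\bar z).
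$$

Thus $h'$ has the sign of $N$. We have $h(0)=N(0)=0$ and

$$
N'(t)=\frac{w\{\bar z(t)\}-\sum_j\pi_jw\{z_j(t)\}}{w\{\bar z(t)\}}.
$$

For any $y=(y_0,y_1)$, with $V=\pi_0\pi_1(y_1-y_0)^2$,

$$
\sum_j\pi_jy_j^2-\bar y^2=V,\qquad \sum_j\pi_jy_j^3-\bar y^3=V(y_0+y_1+\bar y).
$$

It follows that $N'(t)$ has the sign of

$$
(\kappa-1)\{z_0(t)+z_1(t)+\bar z(t)\}-(\kappa-2).\tag{C2}
$$

If $\kappa=1$, (C2) equals $1$. If $\kappa>1$, it increases strictly with $t$ to the positive limit $2\kappa-1$. So there is $t_0\in[-\infty,\infty)$ such that $N$ is strictly decreasing before $t_0$ and strictly increasing after $t_0$.

If $t_0\ge0$, then $N>0$ on $(-\infty,0)$. This gives $\Delta_z(0,0)=h(-\infty)<h(0)=0$, contrary to assumption. Hence $t_0<0$. There is then $t_1\in[-\infty,0)$ such that $N$ is positive on $(-\infty,t_1)$, negative on $(t_1,0)$ and positive on $(0,\infty)$; the first interval may be empty.

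So $h$ rises from $h(-\infty)\ge0$ on the first interval, falls to $h(0)=0$ on the second, and rises on the third. Therefore $h(t)>0$ for all $t\in(-\infty,\infty]$ except $t=0$. Since all minimizers of $\Delta_z$ lie on the curve, its minimum is zero and can be attained only at $z$ and $(0,0)$. ∎

### C.2 Proof of Theorem 1

By (C1), $\Delta_{r/\theta}(0,0)=s_0G(\theta)$.

Suppose that $G(1)\ge0$. Lemma 3 with $z=r$, together with (3.1) and $\sum_ia_ip_i=r$, gives

$$
I_A-I_M=\sum_ia_i\Delta_r(p_i)\ge0 .
$$

Suppose instead that $G(1)<0$. As $\theta\downarrow\max_jr_j$, the larger of the two terms $L(r_j/\theta)$ tends to infinity. The term $L(f/\theta)$ stays bounded, because $f<\max_jr_j$. Hence $G$ has a zero $\theta^*\in(\max_jr_j,1)$.

Put $z=r/\theta^*$. By (C1), $J(z)=\nabla J(z)\cdot z$, so $\Delta_z(y)=J(y)-\nabla J(z)\cdot y$. Consequently,

$$
I_A-\theta^*J(z)=I_A-\nabla J(z)\cdot r=\sum_ia_i\Delta_z(p_i).
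$$

By Lemma 3 this sum is nonnegative, and it vanishes exactly when every $p_i$ is $(0,0)$ or $z$. The covariate $X_{\theta^*}$ satisfies this condition. A constant covariate has $I_A=I_M$ and does not satisfy it, so $\theta^*J(z)<I_M$.

If $\theta'$ is another zero of $G$, the same argument shows that $X_{\theta'}$ is a minimizer. The equality condition then forces $\theta'=\theta^*$. This proves parts 1 and 2.

For part 3, if (3.3) holds, the choice $\beta=0$ gives $e_B=1$. Otherwise, consider the equations

$$
\theta^*\frac{e^{b+\gamma j}}{1+e^{b+\gamma j}}+(1-\theta^*)\frac{\varepsilon e^{\gamma j}}{1+\varepsilon e^{\gamma j}}=r_j,\qquad j=0,1 .
$$

At $\varepsilon=0$ they are solved by $b+\gamma j=\operatorname{logit}z_j$. The Jacobian determinant in $(b,\gamma)$ there is $(\theta^*)^2z_0(1-z_0)z_1(1-z_1)\ne0$. The implicit function theorem gives a solution depending continuously on small $\varepsilon$.

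For $\varepsilon>0$, take $\mathrm{pr}(X=1)=\theta^*$, $\alpha=\log\varepsilon$ and $\beta=b-\alpha$. This is a binary logistic model with the prescribed marginal table. By continuity of $J$, its $I_A$ tends to $\theta^*J(z)$ as $\varepsilon\to0$. ∎

### C.3 Proof of Corollary 1

Put $u=f/\theta$ and $d=|r_1-r_0|/(2\theta)$. Since $L(p)=\log[\{1+(\kappa-1)p\}/(1-p)]$,

$$
2G(\theta)=\log\left[1-\frac{(\kappa-1)^2d^2}{\{1+(\kappa-1)u\}^2}\right]-\log\left[1-\frac{d^2}{(1-u)^2}\right].
$$

This has the sign of

$$
1+(\kappa-1)u-(\kappa-1)(1-u)=2(\kappa-1)u-(\kappa-2).
$$

At $u=f$, the last expression equals $(1-f)(2f-\varphi)/\{f(1-\varphi)\}$. When $\varphi>2f$, its zero gives the stated $\theta^*$. ∎

## D Reduction to binary exposures

**Lemma 4.** *Fix $f$, $\varphi$, a constant $c_0\ge0$ and an interval $A\subset(0,1)$. Suppose that $I_A\ge c_0I_M$ in every population with prevalence $f$, a non-confounding covariate, and a binary exposure whose marginal risks lie in $A$. Then the same holds for exposures with any finite number of levels and marginal risks in $A$.*

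*Proof.* For $0<u<1$ let

$$
B(v,u)=\Phi(v)-\Phi(u)-\Phi'(u)(v-u)\ge0,
$$

and set $B(0,0)=B(1,1)=0$. Then $J(y)=\sum_j\pi_jB(y_j,\bar y)$. By (3.1), it suffices to prove for each $j$ that

$$
\sum_ia_iB(p_{ij},\bar p_i)\ge c_0B(r_j,f).\tag{D1}
$$

This is trivial if $r_j=f$. Otherwise, take $0<\varepsilon<\pi_j$. Mark each individual with $E=j$ independently with probability $\varepsilon/\pi_j$, and let $E'$ indicate the mark. Then $E'$ is binary and independent of $X$, with $\mathrm{pr}(E'=1)=\varepsilon$. Its marginal risks are averages of the original ones, so they lie in $A$.

In stratum $i$, the risks for $E'=1$ and $E'=0$ are

$$
p_{ij}\qquad\text{and}\qquad\frac{\bar p_i-\varepsilon p_{ij}}{1-\varepsilon}=\bar p_i+O(\varepsilon).
$$

Strata with $\bar p_i\in\{0,1\}$ contribute nothing to $I_A$. In the other strata, $B\{\bar p_i+O(\varepsilon),\bar p_i\}=O(\varepsilon^2)$. The same expansion applies to the marginal risks. Thus the assumed inequality for $E'$ reads

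$$
\varepsilon\sum_ia_iB(p_{ij},\bar p_i)\ge c_0\,\varepsilon B(r_j,f)+O(\varepsilon^2).
$$

Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives (D1). ∎

## E Proof of Theorem 2

All three statements are invariant under exchanging cases and controls, so assume $\varphi\ge f$. The upper bound in (3.6) then holds automatically, because $\varphi\log(1/\varphi)\le1-\varphi$.

Let $\ell$ be the tangent line of $L$ at $f$. By (2.2) and (3.2),

$$
L(f)=\log\frac1{1-\varphi},\qquad L'(f)=\frac{\varphi}{f(1-f)},\qquad \ell(0)=\log\frac1{1-\varphi}-\frac{\varphi}{1-f}.
$$

So statement 3 is equivalent to $\ell(0)\le0=L(0)$.

Define

$$
p_*=\begin{cases}0,&1\le\kappa\le2,\\ (\kappa-2)/\{2(\kappa-1)\},&\kappa>2.\end{cases}\tag{E1}
$$

The function $R$ is strictly increasing on $[0,p_*]$ and strictly decreasing on $[p_*,1]$. Since $L'=\kappa/R$, the function $L$ is strictly concave on $[0,p_*]$ and strictly convex on $[p_*,1)$.

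*Statement 3 implies statement 1.* If $f\le p_*$, strict concavity would give $\ell(0)>L(0)$. Hence $f>p_*$, and convexity gives $L\ge\ell$ on $[p_*,1)$. On $[0,p_*]$, the function $L-\ell$ is concave and nonnegative at both ends. Thus $L\ge\ell$ on $[0,1)$. For every binary marginal table with prevalence $f$,

$$
G(1)=\sum_j\pi_j\{L(r_j)-\ell(r_j)\}\ge0 .\tag{E2}
$$

Theorem 1 gives $e_B\ge1$ for binary exposures, and Lemma 4 extends this to all exposures.

*Statement 1 implies statement 2.* This is immediate.

*Statement 2 implies statement 3.* Suppose that $\ell(0)>0$, and choose $r_1\in(0,f)$ with $L(r_1)<\ell(r_1)$. Put $r_0=(f-\pi_1r_1)/(1-\pi_1)$, so that the prevalence is $f$. Since $r_0=f+O(\pi_1)$, the identity in (E2) gives (3.5). Hence $G(1)<0$ for small $\pi_1$. Parts 2 and 3 of Theorem 1 then supply a binary logistic model with $e_B<1$. ∎

## F Proof of Theorem 3 and Corollary 2

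### F.1 Proof of Theorem 3

First let $E$ be binary. The function

$$
M(p)=\sum_j\pi_j(r_j-p)_+-(f-p)_+
$$

is nonnegative and vanishes outside $[r_{\min},\max_jr_j]$. Apply Taylor's formula with integral remainder to $p\mapsto\theta\Phi(p/\theta)$ on that interval. By (3.2),

$$
\theta J(r/\theta)=s_1\int_{r_{\min}}^{\max_jr_j}\frac{M(p)}{pR(p/\theta)}\,dp,\qquad \max_jr_j<\theta\le1.\tag{F1}
$$

Thus $\theta J(r/\theta)/J(r)$ is a weighted average of $R(p)/R(p/\theta)$ over the interval.

Let $p_*$ be as in (E1). If $p\ge p_*$, then $R(p)/R(p/\theta)\ge1$. If $r_{\min}\le p<p_*$, the ratio is at least $R(r_{\min})/R(p_*)$.

Since $k=\kappa/\{1+(\kappa-1)r_{\min}\}$, we have $1\le k\le\kappa$. Also, $r_{\min}<p_*$ if and only if $k>2$. In that case,

$$
R(r_{\min})=\frac{\kappa^2(k-1)}{k^2(\kappa-1)},\qquad R(p_*)=\frac{\kappa^2}{4(\kappa-1)},\qquad \frac{R(r_{\min})}{R(p_*)}=c(k).
$$

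So every immunity indicator satisfies (3.7). By Theorem 1, so does every non-confounding covariate.

The value $c(k)$ is nondecreasing in $r_{\min}$. Lemma 4 with $A=[r_{\min},1)$ therefore extends (3.7) to general exposures.

For sharpness, a covariate with no effect attains the bound when $k\le2$. Otherwise, keep $\kappa$ fixed, let $r_0$ and $r_1$ tend to a common value $v\in(0,p_*)$, and take $\theta=v/p_*$. By (F1),

$$
\frac{\theta J(r/\theta)}{J(r)}\to\frac{R(v)}{R(p_*)}=c\{q(v)/v\}.
$$

Taking $r_0=v$ and $r_1\downarrow v$ shows that $c(k)$ is best possible. Letting $v\to0$ then does the same for $c(\kappa)$. Part 3 of Theorem 1 transfers both conclusions to the binary logistic model. Holding the prevalence fixed at $f=v$ instead gives the limit $c(\varphi/f)$ stated after Theorem 3. ∎

### F.2 Proof of Corollary 2

The function $J/s_0$ depends on the design only through $\kappa$. For any risks with prevalence $f'\in(0,1)$, the case fraction $q(f')$ yields this same $\kappa$. Hence Theorem 3 and continuity give

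$$
\sum_ib_iJ(y_i)\ge c(\kappa)\,J\Big(\sum_ib_iy_i\Big)\tag{F2}
$$

for all probability weights $b_i$ and all risk vectors $y_i$ with entries in $[0,1]$.

Apply (F2) within each level of $W$, with the conditional population law of $X$ as weights. Averaging over the population law of $W$ and using (3.1) proves the inequality.

For sharpness, choose an example for which the right side of (F2) is positive and the ratio of the two sides is arbitrarily close to one. Let $W$ be binary and independent of $(X,E)$, with $\mathrm{pr}(W=1)=\eta$. Use the risks of the example when $W=1$ and a constant risk when $W=0$. For small $\eta$, this constant can be chosen in $(0,1)$ so that the overall prevalence is $f$. The level $W=0$ contributes to neither conditional information, so their ratio is that of the example. ∎

## G Additional discussion

Our comparisons concern likelihood ratio and exact conditional tests as the significance level tends to zero. They do not order power at a fixed level and sample size. Nor do they extend to Wald tests with normal critical values. For a binary exposure and the covariate $X_\theta$, letting $\theta\downarrow\max_jr_j$ sends $|\gamma|$ to infinity, while the asymptotic variance of its estimator grows like $e^{|\gamma|}$. The limit of the squared Wald statistic divided by $n$ then tends to zero, even when $\kappa=1$. This is the phenomenon described by Hauck and Donner (1977).

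Theorem 1 needs the exposure to be binary. Take a binary table violating (3.3), and add a third exposure level with probability $\varepsilon$ and risk $1-\varepsilon$. Every immunity indicator now has $\theta>1-\varepsilon$, so its efficiency tends to one as $\varepsilon\to0$. A covariate that acts like $X_{\theta^*}$ at the first two levels and has no effect at the third has efficiency tending to (3.4), which is below one. Theorems 2 and 3 cover such exposures, but we have not determined the least favourable covariate for a given table with three or more levels.

In practice, (3.6) can be checked at the design stage from the prevalence and the case fraction alone. When it holds, ordinary adjustment is at least as efficient as no adjustment, provided the fitted model is correct or saturated. When it fails, (3.3) and (3.4) give the exact worst case for an anticipated binary exposure effect. The covariate attaining that worst case is one that is necessary for the disease.
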